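\documentclass[10pt, twocolumn]{IEEEtran}

\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{cite}

\newtheorem{theorem}{Theorem}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}

\newcommand{\bR}{\boldsymbol{R}}
\newcommand{\bp}{\boldsymbol{p}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bx}{\boldsymbol{x}}
\newcommand{\tp}{\widetilde{\boldsymbol{p}}}
\newcommand{\be}{\bar{\boldsymbol{e}}}
\newcommand{\bD}{\mathbf{D}}
\newcommand{\bE}{\mathbf{E}}

\begin{document}

\title{Capacity Region of Gaussian Multiple-Access Channels with Energy Harvesting\\ and Energy Cooperation: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We revisit the $K$-user Gaussian multiple-access channel (MAC) whose transmitters harvest energy, keep it in infinite buffers, and pass it to one another.
For i.i.d.\ energy arrivals with finite mean, and transfers that do not depend on the messages, Dong, Chen and Fan showed that the capacity region is unchanged when each harvester is replaced by an average power constraint equal to its harvesting rate.
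We prove this by two direct conversions of codes:
1) an average-power code, used a fixed number of times after a wait of three code lengths, is a harvesting code;
2) a harvesting code, frozen at one realization of the arrivals and padded with silence, is an average-power code.
The proof needs only the weak law of large numbers at finitely many times. It uses no random codebook, no random-walk estimate and no power back-off.
Together with the classical Gaussian MAC coding theorem, it also gives the explicit region, and shows that save-and-transmit with one fixed transfer matrix reaches any given boundary point.
\end{abstract}

\begin{IEEEkeywords}
Multiple-access channel, capacity region, energy harvesting, energy cooperation, code conversion.
\end{IEEEkeywords}

\section{Introduction}
A wireless sensor that lives on harvested energy cannot spend that energy before it arrives.
Its codewords therefore face a random constraint in every slot, whereas a battery imposes one deterministic constraint on the whole codeword.
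When sensors can also send energy to each other, which is called \textit{energy cooperation} \cite{Gurakan}, the constraints of different users become coupled.
Dong, Chen and Fan \cite[Theorem~2]{DCF} showed that, with infinite buffers and i.i.d.\ arrivals of finite mean, the two kinds of supply nevertheless give the same capacity region on the Gaussian multiple-access channel (MAC) with energy cooperation.

This paper gives a short proof of that theorem under the same assumptions.
The main step is to send a \textit{fixed number of codewords, each paid for before it starts}.
It then no longer matters how a codeword spreads its energy over time, so any code designed for batteries can be used unchanged.
The harvest has to be checked only once per codeword, and the weak law of large numbers handles a fixed number of checks.
For the outer bound, we \textit{freeze one realization} of the arrivals and append silence until the average budget covers that realization.
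Neither step involves an information quantity or a coding theorem.
The classical Gaussian MAC theorem is used only to evaluate the common region and to show that one transfer matrix per rate vector suffices.

\subsection{Related Works}
For a single user, the equivalence is due to Ozel and Ulukus \cite{OU10,OU12} and to Rajesh, Sharma and Viswanath \cite{RSV}.
The MAC without energy cooperation was treated in \cite{RDS}.

The existing achievability proofs that we know of draw the code symbols i.i.d.\ and follow the buffer symbol by symbol.
The save-and-transmit proof of \cite{OU10,OU12} relies on strong laws of Marcinkiewicz--Zygmund type.
The best-effort proof in the same papers lowers the power, shows that only finitely many symbols are unaffordable, and checks that typicality decoding tolerates their loss.
In \cite{RSV}, the symbols are clipped and the coding theory of asymptotically mean stationary processes is applied.
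Fong, Tan and Yang \cite{FTY} bound the shortage probability at finite blocklength.
Shenoy and Sharma \cite{SS} simplify that analysis by Kolmogorov's maximal inequality, for arrivals with finite variance.
The proof in \cite{DCF} combines save-and-transmit with a power back-off, and estimates the buffer's random walk separately at early and at late times.

The ingredients of our scheme have precedents.
The initial saving period is from \cite{OU10}. Section~IV of that paper also explains informally that each block of slots can live on the harvest of the previous one.
There the blocks are pieces of one random codeword, and their number grows with its length.
Zibaeenejad \cite{Zib} uses save-and-transmit across a growing number of separately coded blocks for slowly varying arrivals, appealing to the strong law.
Concatenated blocks with silent recharging periods also appear in the finite-battery literature \cite{SNO}.
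Our contribution is to keep the number of blocks fixed while their length grows, and to fill each with a complete, prepaid codeword of an arbitrary code. This removes the random walk from the proof.
Our outer bound is a precise form of the observation, made in \cite{DCF,OU10,RSV}, that energy causality forces the average power constraint in the limit.

\textit{Notation}: The set of users is $\Phi=\{1,\ldots,K\}$.
For $S\subseteq\Phi$, we write $\bR(S)=\sum_{k\in S}R_k$, and likewise for other vectors.
Logarithms are binary, and $h(\cdot)$ is differential entropy.

\section{System Model}
We work with the normalized channel of \cite{DCF}, in which gains and noise power have been absorbed into the energies and the transfer efficiencies.
A slot has length $T$ and carries a fixed number $m\geq1$ of symbols.
In slot $i$, user $k$ sends $\bx_k(i)\in\mathbb{R}^m$ and the receiver observes
\begin{equation}
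  \boldsymbol{y}(i)=\sum_{k=1}^K \bx_k(i)+\boldsymbol{z}(i),
\end{equation}
where the noise samples are i.i.d.\ standard Gaussian.
Sending $\bx$ in a slot takes power $c(\bx)=\|\bx\|^2/m$, and hence energy $Tc(\bx)$.
The message $w_k$ of user $k$ is uniform on a set of size $M_k$.

\subsection{Energy Harvesting Model}
User $k$ harvests energy $e_k(i)\geq0$ in slot $i$.
Let $\bE=[e_k(i)]$ be the matrix of all arrivals and $H_k(i)=\sum_{j\leq i}e_k(j)$ the cumulative harvest.
The $K$ messages, the noise and $\bE$ are mutually independent.
The assumptions are those of \cite{DCF}.
\begin{itemize}
  \item[A1] The buffers, which start empty, have unlimited capacity.
  \item[A2] For each $k$, the arrivals $e_k(1),e_k(2),\ldots$ are i.i.d.
  \item[A3] Each harvesting rate $\bar e_k=\mathbb{E}[e_k(1)]$ is finite.
\end{itemize}
Arrivals at different users may be dependent.
We use A2 and A3 only through the weak law of large numbers: for each fixed $\theta\in(0,1)$,
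\begin{equation}\label{eq:wlln}
  \lim_{n\to\infty}\Pr\left\{\theta n\bar e_k\leq H_k(n)\leq \frac{n\bar e_k}{\theta},\ \forall k\in\Phi\right\}=1 .
\end{equation}
This includes users with $\bar e_k=0$, for whom $H_k(n)=0$ almost surely.

\subsection{Energy Cooperation Model}
A \textit{transfer matrix} $\bD=[\delta_{kl}]$ is a nonnegative $K\times K$ matrix with zero diagonal.
When it is applied, user $k$ sends energy $\delta_{kl}$ to user $l$, who receives $\alpha_{kl}\delta_{kl}$.
The efficiencies $\alpha_{kl}\geq0$ are constants, which may exceed one after normalization.
The net outflow from user $k$ is the linear function
\begin{equation}
  u_k(\bD)=\sum_{l=1}^K(\delta_{kl}-\alpha_{lk}\delta_{lk}).
\end{equation}

Suppose that the users draw the \textit{consumed powers} $\tp\geq\boldsymbol{0}$ from their own supplies.
As in \cite{DCF}, the feasible transfer matrices form the compact set
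\begin{equation}\label{eq:FD}
  \mathcal{F}_D(\tp)=\Big\{\bD:\ \sum_{l=1}^K\delta_{kl}\leq T\widetilde p_k,\ \forall k\in\Phi\Big\}.
\end{equation}
Each of them leaves user $k$ with the nonnegative \textit{transmit power} $\widetilde p_k-u_k(\bD)/T$.

\subsection{Policies and Codes}
\begin{definition}\label{df:avg}
An $N$-slot \textit{average-power code} with budget $\tp$ consists of a matrix $\bD\in\mathcal{F}_D(\tp)$ and an ordinary MAC code in which every codeword of user $k$ satisfies
\begin{equation}\label{eq:avg}
  \sum_{i=1}^N c(\bx_k(i))\leq N\big(\widetilde p_k-u_k(\bD)/T\big).
\end{equation}
\end{definition}

Time-varying transfers would add nothing to this definition, because only their time average enters the total energy balance.

\begin{definition}\label{df:eh}
An $N$-slot \textit{harvesting code} consists of a policy, $K$ encoders and a decoder.
The policy maps $\bE$ to consumed powers $\tp(i)\geq\boldsymbol{0}$ and matrices $\bD(i)\in\mathcal{F}_D(\tp(i))$ for $i\leq N$.
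Encoder $k$ maps $(w_k,\bE)$ to a codeword, and the decoder estimates the messages from the channel output and $\bE$.
The following must hold for all $\bE$, all messages, all $k$ and all $i\leq N$.

\noindent CSTR1 (\textit{Energy Causality}):
\begin{equation}
  \sum_{j\leq i}T\widetilde p_k(j)\leq H_k(i).
\end{equation}
CSTR2 (\textit{No Shortage}):
\begin{equation}
  \sum_{j\leq i}\big(Tc(\bx_k(j))+u_k(\bD(j))\big)\leq H_k(i).
\end{equation}
\end{definition}

These are the conditions of Section~II and Appendix~B of \cite{DCF}, respectively, where policies are also functions of $\bE$ alone.
Giving $\bE$ to all terminals in advance only strengthens the outer bound, since our scheme uses it causally and never at the decoder.
Remark~\ref{rm:outage} covers the convention in which shortages are allowed but count as errors.

For either kind of code, $\bR\geq\boldsymbol{0}$ is \textit{achievable} if there are $N$-slot codes, one for each large $N$, with average error probability tending to zero and
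$\liminf_{N}\frac{1}{mN}\log M_k\geq R_k$ for all $k$.
The sets of achievable vectors are the capacity regions: $\mathcal{C}_{\mathrm{g,EC}}(\tp)$ for Definition~\ref{df:avg} and $\mathcal{C}_{\mathrm{EC,EH}}(\be)$ for Definition~\ref{df:eh}.
Both are closed, by the usual diagonal argument.

\section{The Capacity Regions}
We first record the region under average power constraints and then state the equivalence.

\subsection{Gaussian MAC with Energy Cooperation}
For $\bp\geq\boldsymbol{0}$, let
\begin{equation*}
  \mathcal{C}_{\mathrm g}(\bp)=\big\{\bR\geq\boldsymbol{0}:\bR(S)\leq\tfrac12\log(1+\bp(S)),\ \forall S\subseteq\Phi\big\}.
\end{equation*}
The classical Gaussian MAC coding theorem \cite{CT} says that every $\bR\in\mathcal{C}_{\mathrm g}(\bp)$ is achievable by ordinary MAC codes in which each codeword of user $k$ has average power at most $p_k$.

\begin{theorem}[{\cite[Theorem 1]{DCF}}]\label{th:1}
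For every $\tp\geq\boldsymbol{0}$,
\begin{equation}\label{eq:union}
  \mathcal{C}_{\mathrm{g,EC}}(\tp)=\bigcup_{\bD\in\mathcal{F}_D(\tp)}\mathcal{C}_{\mathrm g}\big(\tp-\bu(\bD)/T\big),
\end{equation}
and each point of this region is achieved by a sequence of codes that share one matrix $\bD$.
\end{theorem}

\begin{IEEEproof}
The argument is standard and is included in Appendix~\ref{app:1}.
\end{IEEEproof}

\subsection{Gaussian MAC with Energy Cooperation and Energy Harvesting}
\begin{theorem}[{\cite[Theorem 2 and Remarks 1, 2]{DCF}}]\label{th:2}
Under A1--A3,
\begin{equation}\label{eq:main}
  \mathcal{C}_{\mathrm{EC,EH}}(\be)=\mathcal{C}_{\mathrm{g,EC}}(\be/T).
\end{equation}
Moreover, each point of the region, boundary included, is achieved by a causal save-and-transmit policy with one fixed matrix $\bD$.
With probability tending to one, this policy consumes exactly $\be/T$ and applies $\bD$ in every slot, apart from $o(N)$ slots at the beginning and the end.
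\end{theorem}

\begin{IEEEproof}
The two conversions are given in Appendix~\ref{app:2}.
\end{IEEEproof}

\begin{table}[!t]
\centering
\caption{The blocks in which rounds $1,\ldots,B$ take place}\label{tb:1}
\setlength{\tabcolsep}{4pt}
\begin{tabular}{l|ccccccc}
\hline
Block & $1$ & $2$ & $3$ & $4$ & $\cdots$ & $B+2$ & $B+3$\\
\hline
Draw and transfer energy & -- & -- & $1$ & $2$ & $\cdots$ & $B$ & --\\
Send the codewords & -- & -- & -- & $1$ & $\cdots$ & $B-1$ & $B$\\
\hline
\end{tabular}
\end{table}

Table~\ref{tb:1} shows the scheme, which uses a given code in $B$ rounds.
When round $b$ begins, $b+1$ blocks have been harvested, while rounds $1,\ldots,b$ together need only the mean harvest of $b$ blocks.
The spare block absorbs the fluctuations of the arrivals.
Each codeword is then sent one block after the transfers that pay for it.

\begin{remark}
The codewords and the matrix $\bD$ are used exactly as given, at full power.
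Hence users who harvest nothing, or who give all their energy away, need no separate treatment.
\end{remark}

\begin{remark}
The proof of (\ref{eq:main}) uses neither Theorem~\ref{th:1} nor the Gaussian law.
It applies to any stationary memoryless MAC with nonnegative additive costs and a zero-cost input for each user.
It also applies to any nonnegative arrivals that satisfy (\ref{eq:wlln}) and are independent of the messages and the channel, such as stationary ergodic arrivals with finite mean.
\end{remark}

\section{Numerical Example}
Take the arrivals simulated in \cite{DCF}, with $K=2$ and $e_k(i)$ uniform on $[0,2\bar e_k]$.
With blocks of $n$ slots, round $b$ is skipped only if some $H_k((b+1)n)$ falls more than $n\bar e_k$ below its mean.
By Hoeffding's inequality, this has probability at most $2\exp(-n/(2b+2))$.
For $B=97$ and $n=4000$, the scheme therefore keeps $97\%$ of the rates of the given code, and the probability that any round is skipped is below $3\times10^{-7}$.
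These figures hold for every average-power code of that length with budget $\be/T$.

\section{Conclusion}
With infinite buffers and i.i.d.\ arrivals of finite mean, harvesting codes and average-power codes can be converted into each other at an arbitrarily small loss of rate.
The equality of the two capacity regions thus follows from the weak law of large numbers alone.
The conversions are not designed for fast convergence, and they do not replace the finite-blocklength bounds of \cite{FTY,SS}.

\appendices

\section{Proof of Theorem \ref{th:1}}\label{app:1}
\begin{IEEEproof}
For each fixed $\bD\in\mathcal{F}_D(\tp)$, the classical theorem achieves all of $\mathcal{C}_{\mathrm g}(\tp-\bu(\bD)/T)$.

Conversely, let $\bR$ be achieved by codes with matrices $\bD_N$ and error probabilities $\epsilon_N\to0$. Put $\bp_N=\tp-\bu(\bD_N)/T$.
Let $\boldsymbol{X}_k,\boldsymbol{Y},\boldsymbol{Z}\in\mathbb{R}^{mN}$ be the inputs, the output and the noise.
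For $S\subseteq\Phi$, Fano's inequality gives
\begin{align*}
  (1-\epsilon_N)\sum_{k\in S}\log M_k-1
   &\leq I(w_S;\boldsymbol{Y}\mid w_{\Phi\setminus S})\\
   &=h\Big(\boldsymbol{Z}+\sum_{k\in S}\boldsymbol{X}_k\Big)-h(\boldsymbol{Z})\\
   &\leq \frac{mN}{2}\log\big(1+\bp_N(S)\big).
\end{align*}
The last step is the Gaussian maximum-entropy bound: the summands are independent, so by (\ref{eq:avg}) the covariance of their sum has trace at most $mN(1+\bp_N(S))$.
Divide by $mN$ and pass to a subsequence along which $\bD_N$ converges to some $\bD\in\mathcal{F}_D(\tp)$.
This gives $\bR\in\mathcal{C}_{\mathrm g}(\tp-\bu(\bD)/T)$.
\end{IEEEproof}

\section{Proof of Theorem \ref{th:2}}\label{app:2}
After dividing all energies by $T$, we may assume that $T=1$.

\subsection{Capacity Region Outer Bound}
Let $\bR$ be achieved by $n$-slot harvesting codes with error probabilities $\epsilon_n\to0$.
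Fix $\theta\in(0,1)$. Given $N$, take the code with $n=\lfloor\theta N\rfloor$.

By (\ref{eq:wlln}), the event $\{H_k(n)\leq N\bar e_k,\ \forall k\}$ has probability at least $1/2$ for large $N$.
It therefore contains a realization $\bE^*$ whose conditional error probability is at most $2\epsilon_n$.
Substitute $\bE^*$ into the policy, the encoders and the decoder, and append $N-n$ silent slots.
Since $\bE$ is independent of the messages and the noise, the result is an ordinary $N$-slot MAC code with error probability at most $2\epsilon_n$.

Put $\bD=\frac1N\sum_{i\leq n}\bD(i)$.
By (\ref{eq:FD}) and CSTR1,
\begin{equation}\label{eq:c1}
  \sum_{l}\delta_{kl}\leq\frac1N\sum_{i\leq n}\widetilde p_k(i)\leq\frac{H_k(n)}{N}\leq\bar e_k ,
\end{equation}
so $\bD\in\mathcal{F}_D(\be)$.
By CSTR2 and the linearity of $u_k$, every codeword satisfies
\begin{equation}\label{eq:c2}
\begin{split}
  \sum_{i\leq N}c(\bx_k(i))&\leq H_k(n)-Nu_k(\bD)\\
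     &\leq N\big(\bar e_k-u_k(\bD)\big).
\end{split}
\end{equation}
We have thus obtained an average-power code with budget $\be$.
Since $n/N\to\theta$, it follows that $\theta\bR\in\mathcal{C}_{\mathrm{g,EC}}(\be)$.
Letting $\theta\to1$ gives $\mathcal{C}_{\mathrm{EC,EH}}(\be)\subseteq\mathcal{C}_{\mathrm{g,EC}}(\be)$.

\subsection{Achievability}
Let $\bR$ be achieved by $n$-slot average-power codes with budget $\be$, matrices $\bD_n$ and error probabilities $\epsilon_n\to0$.
Fix an integer $B\geq1$. Given $N$, take the code with $n=\lfloor N/(B+3)\rfloor$, and divide the first $(B+3)n$ slots into blocks of $n$ slots.
The new message of each user is a $B$-tuple of messages for this code.

For $b=1,\ldots,B$, define the event
\begin{equation}
  G_b=\big\{H_k((b+1)n)\geq bn\bar e_k,\ \forall k\in\Phi\big\},
\end{equation}
which is decided by the end of block $b+1$.
If $G_b$ occurs, the users carry out round $b$:
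\begin{enumerate}
  \item in every slot $i$ of block $b+2$, they set $\tp(i)=\be$ and $\bD(i)=\bD_n$;
  \item in block $b+3$, each user sends the codeword for its $b$-th message.
\end{enumerate}
All other consumed powers, transfers and signals are zero.
The receiver applies the given decoder to each of the blocks $4,\ldots,B+3$.

\textit{CSTR1 holds.}
If slot $i$ lies in block $b+2$ and $G_b$ occurs, then
\begin{equation*}
  \sum_{j\leq i}\widetilde p_k(j)\leq bn\bar e_k\leq H_k((b+1)n)\leq H_k(i).
\end{equation*}
In any other slot nothing is consumed, so the constraint carries over from the preceding slot.

\textit{CSTR2 holds.}
The transmit powers $\widetilde p_k(j)-u_k(\bD(j))$ are nonnegative.
Over the block preceding any transmitted codeword they sum to $n(\bar e_k-u_k(\bD_n))$, which by (\ref{eq:avg}) covers that whole codeword.
Hence, for every $i$,
\begin{equation*}
  \sum_{j\leq i}c(\bx_k(j))\leq\sum_{j\leq i}\big(\widetilde p_k(j)-u_k(\bD(j))\big),
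\end{equation*}
and CSTR2 follows from CSTR1.

\textit{The error probability vanishes.}
If all the events $G_b$ occur, the receiver sees $B$ ordinary uses of the given code.
By the union bound,
\begin{equation}\label{eq:err}
  P_e\leq B\epsilon_n+\sum_{b=1}^B\big(1-\Pr(G_b)\big).
\end{equation}
By (\ref{eq:wlln}) at time $(b+1)n$ with $\theta=b/(b+1)$, each $\Pr(G_b)$ tends to one.
Since $B$ is fixed, $P_e\to0$ as $N\to\infty$.

As $Bn/N\to B/(B+3)$, we conclude that $\frac{B}{B+3}\bR\in\mathcal{C}_{\mathrm{EC,EH}}(\be)$.
Letting $B\to\infty$ proves (\ref{eq:main}).

For the remaining assertion, Theorem~\ref{th:1} lets us take $\bD_n=\bD$ for all $n$.
Choose increasing thresholds $N_B\geq B^2$ such that, for $N\geq N_B$, the scheme with $B$ rounds has $P_e\leq1/B$ and rates at least $\frac{B}{B+3}R_k-\frac1B$.
Use $B$ rounds when $N_B\leq N<N_{B+1}$, taking the thresholds large enough that the right side of (\ref{eq:err}) is also at most $1/B$.
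These codes achieve $\bR$.
With probability tending to one all rounds take place, and then $(\tp(i),\bD(i))=(\be,\bD)$ in $Bn$ consecutive slots.
The number of other slots is at most $3N/(B+3)+B=o(N)$.
This completes the proof of Theorem~\ref{th:2}. \hfill$\blacksquare$

\begin{remark}\label{rm:outage}
The region is the same if violations of CSTR1 and CSTR2 are allowed and counted as errors.
Only the outer bound needs checking.
Once $2\epsilon_n<1$, CSTR1 holds at $\bE^*$, because it depends on $\bE$ alone. This gives (\ref{eq:c1}).
Now replace by zero each codeword that violates CSTR2 at $\bE^*$.
This affects only transmissions already counted as errors, and all codewords then have cost at most $N(\bar e_k-u_k(\bD))$, as in (\ref{eq:c2}).
\end{remark}

\end{document}
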